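# The nonsmooth Newton method for vector fields with tame gradient discontinuities on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many problems in optimization and control ask for an equilibrium of a vector field on a manifold. For a Lipschitz continuous field $Y$, Lageman, Helmke and Manton [12] extended the method of Qi and Sun [20] to the Riemannian iteration

$$x_{k+1}=\exp_{x_k}\big(-A_k^{-1}Y(x_k)\big),\qquad A_k\in\nabla Y(x_k), \tag{1}$$

where $\nabla Y$ is a generalized covariant derivative. Their main result [12, Theorem 5] is that (1) converges locally superlinearly to a regular zero of a semismooth field. Refinements and extensions can be found in [19, 7, 22].

The fields of nonsmooth optimization and distributed control [5], however, are usually not continuous. They have the form $Y+\operatorname{grad}h$ with a nonsmooth potential $h$, and their equilibria tend to lie on the discontinuities. Newton methods can treat such fields if the proximal map of $h$ and its derivative, or comparable information on the graph of the field, are supplied [10, 11, 23].

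Much less is known when $h$ can only be evaluated pointwise. Lewis [14] poses superlinear convergence in this black-box setting as a question. For the class of all convex functions, of the order of $\log(1/\varepsilon)$ evaluations are needed for accuracy $\varepsilon$ [18]. The closest positive results concern minimization and use subgradients:

- The method of Mifflin and Sagastizábal [17] is superlinear in its serious steps, which does not bound the number of evaluations.
- Lewis and Wylie [15] obtain multistep quadratic convergence for nondegenerate maxima of finitely many smooth functions, given a suitable initial bundle.
- Charisopoulos and Davis [4] obtain superlinear convergence for sharp problems with known optimal value.
- Under quadratic growth and generic smooth substructure, Davis and Jiang [6] obtain a nearly linear rate.

In this paper the theorem of [12] is extended to the fields $X=Y+\partial h$. Here $Y$ is Lipschitz and semismooth, and $h$ is subanalytic and convex in a given chart. Only *values* of $h$ are used. Near a regular zero, a randomized Newton iteration converges superlinearly with probability as close to one as desired. If $Y$ is semismooth of positive order, accuracy $\varepsilon$ costs

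$$O\big((\log\log(1/\varepsilon))^{n+1}\big)$$

evaluations in total, where $n=\dim M$. The convergence is then superlinear even when every evaluation is counted. No sharpness, strict complementarity, finite max structure or optimal value is needed. For $h=0$ the iteration is (1), and the theorem of [12] is recovered. The result is local and its constants depend on $n$ and on the field. No claim of practical efficiency is made.

## 2 Discontinuous vector fields on Riemannian manifolds

Let $M$ be a smooth, complete Riemannian manifold of dimension $n$, let $Y$ be a locally Lipschitz vector field, and let $h$ be a locally Lipschitz function. We write $\partial h(x)\subset T_xM$ for the convex hull of the limits of gradients of $h$ at nearby points. A **zero** of $X=Y+\partial h$ is a point $x^*$ with $0\in X(x^*)$. These are the Filippov equilibria of $Y+\operatorname{grad}h$.

A set or map in Euclidean space is called **tame** if it is globally subanalytic. Semialgebraic maps and restrictions of analytic maps to compact cubes are tame. A family $(f_a)$ is tame if $(a,x)\mapsto f_a(x)$ is tame. We use the following facts.

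**(T1)** Tameness is preserved by first-order definitions, in particular by composition, differentiation and partial minimization. In a tame family of functions of one variable, each member is $C^1$ and monotone on the components of the complement of a finite set. This set can be chosen to depend tamely on the parameter, and its size is uniformly bounded. A tame function of $t>0$ that tends to $0$ as $t\to0$ is $O(t^\gamma)$ for some $\gamma>0$. See [8].

**(T2)** The domain of a tame function $f(a,r)$, $r\in\mathbb R$, is covered by finitely many tame sets, on each of which
$$f=b(a)\,|r-\theta(a)|^{q_0}\,u(a,r).$$
Here $q_0\in\mathbb Q$, the functions $b,\theta,u$ are tame, $r\ne\theta(a)$ and $|u-1|<1/2$. This is the preparation theorem [16, 9].

**(T3)** Let $p$ be a tame Lipschitz map defined near $w^*$, with Clarke Jacobian $\partial p$. Then there is $\gamma\in(0,1]$ such that $p(u)-p(w^*)-P(u-w^*)=O(|u-w^*|^{1+\gamma})$ for $P\in\partial p(u)$. See [2].

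**Definition 1.** *The field $X=Y+\partial h$ is **admissible** at $x^*$ if a chart is given whose range contains $Q=[-20,20]^n$, such that $x^*\in(-1,1)^n$ and $h$ is tame, convex and $1$-Lipschitz on $Q$.*

The numbers are normalizations, reached by dilating the chart and multiplying $X$ by a positive constant. If only $h+c|x|^2$ is convex, for a known $c$, the gradient of $-c|x|^2$ can be moved into $Y$. The metric and $Y$ need not be tame.

From now on we work in this chart. Let $G(x)$ be the matrix of the metric, put $y=GY$, and let $\Gamma(x)[z]$ be the matrix with entries $\sum_k\Gamma^k_{ij}(x)z_k$. The generalized covariant derivative of [12] corresponds to the Clarke Jacobian of $y$:

$$A\in\nabla Y(x)\iff J:=G(x)A+\Gamma(x)[y(x)]\in\partial y(x). \tag{2}$$

For $w\in[-3,3]^n$ and $x$ near a zero $x^*$, define the proximal point and the usual residual [10] by

$$p(w)=\operatorname*{argmin}_{u\in Q}\Big(h(u)+\tfrac12|u-w|^2\Big),\qquad \rho(x)=x-p(x-y(x)).$$

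The map $p$ is tame and $1$-Lipschitz. The zeros of $\rho$ near $x^*$ are those of $X$. Since $|y(x^*)|\le1$, the point $w^*=x^*-y(x^*)$ lies in $(-2,2)^n$.

**Definition 2.** *Let $X$ be admissible at a zero $x^*$. We call $X$ **regular** at $x^*$ if $I-P+PJ$ is invertible for all $P\in\partial p(w^*)$ and $J\in\partial y(x^*)$. We call $Y$ **semismooth** at $x^*$ if*

$$|y(x)-y(x^*)-J(x-x^*)|\le\omega(|x-x^*|)\,|x-x^*|\qquad(J\in\partial y(x)) \tag{3}$$

*for $x$ near $x^*$, where $\omega(r)\to0$ as $r\to0$. It is semismooth of **positive order** if $\omega(r)=O(r^\mu)$ for some $\mu>0$.*

For $h=0$ we have $P=I$ and $y(x^*)=0$, so regularity has the same meaning as in [12]. Semismoothness in the sense of [12] implies (3): apply [20] in normal coordinates, and note that (3) is invariant under smooth changes of chart. Smooth fields are semismooth of positive order. By (T3), so are Lipschitz fields with tame components.

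## 3 Proximal points from function values

We compute $p$ by nested one-dimensional searches. The difficulty is that the inner searches run over a whole family of functions, whose kinks may be arbitrarily close to the minimizer without coinciding with it. A superlinear rate for each single function is therefore not enough. The next lemma supplies the required uniformity.

For a nonempty finite set $\Sigma\subset(0,\infty)$ put $\sigma_\Sigma(r)=\max_{s\in\Sigma}\min\{r/s,s/r\}$. This number is small when the scale $r$ is far from all elements of $\Sigma$.

**Lemma 3.** *Let $f_a:(0,R]\to(0,\infty)$ be a tame family. There are constants $N,C,\gamma>0$, a finite set $\Lambda\subset\mathbb Q$, and sets $\Sigma_a$ with at most $N$ elements, with the following property. On each component of $(0,R]\setminus\Sigma_a$ the function $f_a$ is $C^1$, and there is $q\in\Lambda$ such that on this component*

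$$\Big|\frac{rf_a'(r)}{f_a(r)}-q\Big|\le C\sigma_{\Sigma_a}(r)^\gamma\qquad\text{whenever }\sigma_{\Sigma_a}(r)\le\tfrac12 .$$

*Proof.* Apply (T2) and then (T1). We obtain a tame family of sets $\Sigma_a$ of bounded size, containing $R$ and the nonzero numbers $|\theta(a)|$. On each component $I$ of $(0,R]\setminus\Sigma_a$, one formula from (T2) holds, $u$ is $C^1$ in $r$, and both $u$ and $r|\partial_ru|$ are monotone. There

$$\frac{rf_a'}{f_a}=q_0\frac r{r-\theta}+\frac{r\,\partial_ru}{u}.$$

Write $\sigma=\sigma_{\Sigma_a}(r)\le1/2$. Either $|\theta|<r$ on all of $I$, or $|\theta|>r$ on all of $I$. The first term on the right is accordingly $q_0+O(\sigma)$ or $O(\sigma)$.

The interval $(\sigma r,r/\sigma)$ lies in $I$. By monotonicity, $s|\partial_ru(a,s)|\ge r|\partial_ru(a,r)|$ holds for all $s\in(\sigma r,r)$ or for all $s\in(r,r/\sigma)$. Since $u$ is monotone with oscillation at most $1$, integration against $ds/s$ gives

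$$r|\partial_ru(a,r)|\le 1/\log(1/\sigma).$$

Thus the supremum of $r|\partial_ru|$ over all $(a,r)$ with $\sigma_{\Sigma_a}(r)\le t$ tends to $0$ with $t$. It is a tame function of $t$, so it is $O(t^\gamma)$ by (T1). □

Now let $\varphi$ be a function on $[-10,10]$ such that $\varphi(x)-x^2/2$ is convex, with minimizer $z\in[-1,1]$. Given $0<\varepsilon\le1/16$, put $\eta=\varepsilon^2$ and $\beta=3/2$. Let $v(x)$ be any value of $\varphi(x)$ with error at most $\eta^2$, and put

$$s(x)=\frac{v(x+\eta)-v(x)}{\eta}.$$

The **line search** starts with $(m,r,j)=(0,1,1)$ and repeats the following pass while $r>\varepsilon$.

1. Put $x_{\pm i}=m\pm(i+1)r$ for $i=1,2,3$. Let $c_+$ and $c_-$ be the first components of the solutions $(c,\alpha,b)$ of the two linear systems
$$s(x_{\pm i})(x_{\pm i}-c)=\alpha\, v(x_{\pm i})+b,\qquad i=1,2,3. \tag{4}$$
Let $c_0$ solve
$$v(x_1)+s(x_1)(c-x_1)=v(x_{-1})+s(x_{-1})(c-x_{-1}).$$
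Discard a candidate $c\in\{c_+,c_-,c_0\}$ if its equations are singular or if $|c-m|>2r$.
2. Put $r'=\max\{\varepsilon,\beta^{-j}r\}$. If some candidate satisfies $s(c-r'/2)<0<s(c+r'/2)$, replace $(m,r,j)$ by $(c,r',2j)$. The pass is then a *success*.
3. Otherwise the pass is a *failure*. Replace $m$ by $m-r/3$ if $s(m)\ge0$, and by $m+r/3$ if not. Replace $(r,j)$ by $(r/\beta,\max\{1,j/2\})$.

System (4) fits Euler's identity for a power with unknown center and exponent, in the spirit of Schröder's treatment of multiple roots. Intersecting two tangents, as for $c_0$, is classical in nonsmooth line searches [13]. The doubling and halving of $j$ is taken from Abbott's quadratic interval refinement [1]; see also [21].

**Lemma 4.** *The line search returns $m$ with $|m-z|\le\varepsilon$. If $\varphi$ ranges over a tame family, it uses at most $C\log\log(1/\varepsilon)$ values, where $C$ depends only on the family.*

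*Proof.* The number $s(x)$ differs from a chord slope by at most $2\eta$. By strong convexity, $s(x)$ therefore has the sign of $x-z$ whenever $|x-z|>3\eta$. As $12\eta<\varepsilon$, steps 2 and 3 both preserve the inequality $|m-z|\le r$. This proves the first claim and shows that all queries lie in $[-10,10]$. It also shows that a candidate with $|c-z|\le r'/4$ yields a success.

Each pass ends the search or reduces $r$ by a factor of at least $\beta$. For the second claim we may thus assume that $\varepsilon$ is smaller than a constant depending on the family. All constants below depend only on the family.

*Accuracy of the candidates.* Apply Lemma 3 to the two families
$$\psi_\pm(\xi)=\varphi(z\pm\xi)-\varphi(z),\qquad 0<\xi\le9.$$
They satisfy $\psi_\pm(\xi)\ge\xi^2/2$. Let $\Sigma$ be the union of the two finite sets and $\{1\}$, and let $N$ bound its size. Suppose that $\sigma=\sigma_\Sigma(r)$ is small. Then $[r/2,6r]$ does not meet $\Sigma$, and integrating the estimate of Lemma 3 gives

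$$\psi_\pm(r\xi)=\psi_\pm(r)\big(\xi^{q_\pm}+O(\sigma^\gamma)\big),\qquad r\psi_\pm'(r\xi)=\psi_\pm(r)\big(q_\pm\xi^{q_\pm-1}+O(\sigma^\gamma)\big)$$

for $1/2\le\xi\le6$. The exponents $q_\pm$ lie in a fixed finite set. Convexity gives $\xi\psi_\pm'(\xi)\ge\psi_\pm(\xi)$, so $q_\pm\ge1$ when $\sigma$ is small.

Put $\xi_{\pm i}=|x_{\pm i}-z|/r\in[1,5]$ and $e=\sigma^\gamma+\eta/r$. Note that $\eta/r\le\varepsilon$, so $e$ is small. The mean value theorem and the bound $\psi_\pm(r)\ge r^2/2$ yield

$$\begin{aligned}
v(x_{\pm i})-\varphi(z)&=\psi_\pm(r)\big(\xi_{\pm i}^{\,q_\pm}+O(e)\big),\\
\pm r\,s(x_{\pm i})&=\psi_\pm(r)\big(q_\pm\xi_{\pm i}^{\,q_\pm-1}+O(e)\big).
\end{aligned} \tag{5}$$

Suppose that $q=q_+>1$. In the unknowns $\hat c=(c-z)/r$, $\alpha$ and $\hat b=(b+\alpha\varphi(z))/\psi_+(r)$, system (4) reads

$$\big(q\xi_i^{q-1}+O(e)\big)(\xi_i-\hat c)=\alpha\big(\xi_i^q+O(e)\big)+\hat b,\qquad i=1,2,3.$$

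Without the error terms it is solved by $(0,q,0)$. Its matrix is then invertible, because a nontrivial combination of $1,\xi^{q-1},\xi^q$ has at most two positive zeros. The inverse is uniformly bounded, since $q$ takes finitely many values and the $\xi_i\in[1,5]$ have spacing $1$. Hence $|c_+-z|=O(er)$. In the same way, $|c_--z|=O(er)$ if $q_->1$.

If $q_+=q_-=1$, then (5) shows that the two lines defining $c_0$ take the values $\varphi(z)+O(e)\psi_\pm(r)$ at $z$. Their slopes are $\pm(1+O(e))\psi_\pm(r)/r$. Hence $|c_0-z|=O(er)$.

In every case, some candidate satisfies
$$|c-z|\le C_1(\sigma^\gamma r+\varepsilon^2).$$
We may assume $C_1\varepsilon\le1/8$. The pass is thus a success if $\sigma$ is small and $C_1\sigma^\gamma\le\beta^{-j}/8$.

*Number of passes.* Put $\ell=\log_\beta(1/r)$ and $D=\log_\beta(1/\sigma_\Sigma(r))$. Then $D$ is the distance from $\ell$ to a fixed set of at most $N$ points, which contains $0$. Since $j\ge1$, the preceding paragraph gives a constant $K\ge1$ such that

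$$D\le Kj\quad\text{at the start of every failure.} \tag{6}$$

We claim that $D\le(2K+1)j$ at the start of every pass. Initially $D=0$. A success increases $D$ by at most $j$ and doubles $j$, so it preserves the inequality. After a failure, the new values satisfy $D'\le Kj+1\le(2K+1)j'$ by (6). This proves the claim.

Consequently, every success except possibly the final one increases $\ell$ by at least $\max\{1,D/(2K+1)\}$. The values of $\ell$ with $2^i\le D<2^{i+1}$ are covered by $2N$ intervals of length $2^i$. At most $O(NK)$ successes start in them, and the same holds for the values with $D<1$. Since $D\le\ell\le\log_\beta(1/\varepsilon)$, there are $O(\log\log(1/\varepsilon))$ successes.

Failures with $j\ge2$ halve $j$, so they do not outnumber the successes. Failures with $j=1$ have $D\le K$ and increase $\ell$ by $1$, so there are $O(NK)$ of them. Each pass uses a bounded number of values, and the lemma follows. □

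**Proposition 5.** *Let $h$ be tame, convex and $1$-Lipschitz on $Q$. For $w\in[-3,3]^n$ and $0<t\le1/16$, a point within distance $t$ of $p(w)$ can be computed from at most $C(\log\log(1/t))^n$ values of $h$. The procedure is deterministic and does not depend on $h$. The constant $C$ depends on $h$ and $n$, but not on $w$ or $t$.*

*Proof.* For $0\le i\le n$ let

$$f_i(w,u_1,\dots,u_i)=\min_{u_{i+1},\dots,u_n\in[-20,20]}\Big(h(u)+\tfrac12|u-w|^2\Big).$$

For $i\ge1$ consider the functions $\varphi(x)=f_i(w,u_1,\dots,u_{i-1},w_i+x)$. By (T1) they form a tame family with parameters $(w,u_1,\dots,u_{i-1})$. Each is the sum of $x^2/2$ and a convex $1$-Lipschitz function. Its minimizer therefore lies in $[-1,1]$, its minimum is $f_{i-1}(w,u_1,\dots,u_{i-1})$, and it is $3$-Lipschitz on $[-2,2]$.

Let $T_i(\tau)$ be the largest number of values of $h$ used to evaluate $f_i$ with error at most $\tau\le1/16$. Then $T_n=1$. To evaluate $f_{i-1}$, run the line search with $\varepsilon=\tau/16$ and evaluate $\varphi$ at its output with error at most $\varepsilon^4$. The total error is at most $3\varepsilon+\varepsilon^4\le\tau$. By Lemma 4,

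$$T_{i-1}(\tau)\le C\log\log(16/\tau)\;T_i\big((\tau/16)^4\big).$$

Induction gives $T_i(\tau)=O\big((\log\log(1/\tau))^{n-i}\big)$.

Now determine $u_1,\dots,u_n$ successively by the line search with $\varepsilon=t^2/(16n)$. This costs $O((\log\log(1/t))^n)$ values. At the resulting point $f_i-f_{i-1}\le3\varepsilon$ for every $i$. By strong convexity,

$$\tfrac12|u-p(w)|^2\le f_n-f_0\le3n\varepsilon\le\tfrac12t^2 .$$ □

The proof shows that the values of $h$ are needed only up to an error $t^{C_n}$, where $C_n$ depends only on $n$.

## 4 The nonsmooth Newton iteration

We now linearize the residual field $G^{-1}\rho$. The derivative of $Y$ is taken from $\nabla Y$, and that of $p$ from difference quotients. As in gradient sampling [3], a random base point keeps these quotients away from the kinks. Write $p_t(w)$ for an approximation of $p(w)$ with error at most $t$, and $e_1,\dots,e_n$ for the coordinate vectors.

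**Definition 6.** *Let $X$ be admissible and let $0<\delta\le1/4$. Start with a point $x_0$ and the tolerance $t=\delta^2$. The **nonsmooth Newton iteration** for $X$ passes from $x=x_k$ to $x_{k+1}$ as follows.*

1. *Put $w=x-y(x)$ and $\tilde\rho=x-p_t(w)$. While $|\tilde\rho|^2<t$, replace $t$ by $t^2$ and recompute $\tilde\rho$.*
2. *Draw $u$ uniformly from $w+[0,t]^n$. Let $\tilde P$ be the matrix with columns*
$$t^{-2}\big(p_{t^3}(u+t^2e_i)-p_{t^3}(u)\big),\qquad i=1,\dots,n.$$
3. *Choose any $A\in\nabla Y(x)$, define $J$ by (2), and set*
$$B=G(x)^{-1}\big(I-\tilde P+\tilde PJ-\Gamma(x)[\tilde\rho]\big),\qquad x_{k+1}=\exp_x\big(-B^{-1}G(x)^{-1}\tilde\rho\big).$$
*Finally replace $t$ by $t/4$.*

If an iterate is an exact zero, the sequence is regarded as ending there. In a computation one stops as soon as $|\tilde\rho|+t$ is below the desired residual.

For $h=0$ one takes $p_t(w)=w$. Then $\tilde\rho=y(x)$, $\tilde P=I$ and $B=A$, so the iteration is exactly (1).

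**Theorem 7.** *Let $X=Y+\partial h$ be admissible and regular at a zero $x^*$, and let $Y$ be semismooth at $x^*$. There are a neighborhood $U$ of $x^*$ and a constant $C$ such that, for every $x_0\in U$ and $0<\delta\le1/4$, the following holds with probability at least $1-C\delta$.*

*(a) The nonsmooth Newton iteration is well defined. It reaches $x^*$ in finitely many steps, or it converges to $x^*$ with*
$$\lim_{k\to\infty}\frac{\operatorname{dist}(x_{k+1},x^*)}{\operatorname{dist}(x_k,x^*)}=0 .$$

*(b) Suppose that $p_t$ is computed by Proposition 5. For $0<\varepsilon\le1/4$, let $k$ be the first index with $\operatorname{dist}(x_k,x^*)\le\varepsilon$, and put $L=\log\log(1/(\delta\varepsilon))$. Then $x_k$ is obtained from $k$ evaluations of $Y$ and $\nabla Y$, and at most $C(k+L)L^n$ values of $h$.*

*(c) If in addition $Y$ is semismooth of positive order, then $k\le C\log\log(1/\varepsilon)$ in (b). The total number of evaluations is at most $CL^{n+1}$.*

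*If $h=0$ and $p_t(w)=w$, then (a) holds for every choice of the $A_k$, with no exceptional event.*

*Proof.* Write $d=|x-x^*|$, which is comparable to $\operatorname{dist}(x,x^*)$. By regularity, compactness and upper semicontinuity of the Clarke Jacobian, the matrices $I-P+PJ$ have uniformly bounded inverses for $P\in\partial p(u)$ and $J\in\partial y(x)$, when $u$ is near $w^*$ and $x$ is near $x^*$.

*Linearization of the residual.* Let $w=x-y(x)$, $|u-w|=O(d^2)$ and $P\in\partial p(u)$. Since $p(w^*)=x^*$ and $w-w^*=O(d)$, (T3) gives

$$p(w)-x^*=P(w-w^*)+O(d^{1+\gamma}).$$

By (3), $w-w^*=(I-J)(x-x^*)+O(\omega(d)d)$. Therefore

$$\rho(x)=(I-P+PJ)(x-x^*)+O\big((\omega(d)+d^\gamma)\,d\big). \tag{7}$$

In particular $|\rho(x)|$ is comparable to $d$, and the loop in step 1 ends if $x\ne x^*$. At its end $t\le|\tilde\rho|^2$. As $t\le1/16$, we get

$$|\tilde\rho|\le|\rho(x)|+t\le|\rho(x)|+|\tilde\rho|/4 .$$

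Hence $\tilde\rho=O(d)$ and $t=O(d^2)$.

*The difference quotients.* On each line parallel to $e_i$, the partial derivative $\partial_ip$ is bounded by $1$. By (T1), each of its components has a uniformly bounded number of monotone pieces. Its variation along such lines is therefore uniformly bounded.

It follows that, on a segment of such a line, the integral of
$$\big|t^{-2}\big(p(u+t^2e_i)-p(u)\big)-\partial_ip(u)\big|$$
is $O(t^2)$. The mean of this expression over $u\in w+[0,t]^n$ is thus $O(t)$. Replacing $p$ by $p_{t^3}$ changes each quotient by at most $2t$. By Rademacher's theorem and Markov's inequality, the event

$$p\text{ is differentiable at }u\quad\text{and}\quad\|\tilde P-Dp(u)\|\le\sqrt t \tag{8}$$

fails with probability at most $C\sqrt t$, conditionally on the previous steps.

*One step.* Suppose that (8) holds, and put $P=Dp(u)$. Then

$$G(x)B=I-P+PJ+O(d),\qquad \tilde\rho=\rho(x)+O(d^2).$$

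So $B$ is invertible for small $d$. By (7), the Newton direction equals $-(x-x^*)+O((\omega(d)+d^\gamma)d)$. In coordinates, $\exp_x\xi=x+\xi+O(|\xi|^2)$. With $d_k=|x_k-x^*|$ we obtain

$$d_{k+1}\le C\big(\omega(d_k)+d_k^\gamma\big)\,d_k. \tag{9}$$

Let $U$ be a coordinate ball about $x^*$, of radius at most $1$, on which these estimates hold and the factor in (9) is at most $1/2$. It does not depend on $\delta$.

Let $t_k$ be the tolerance accepted in step 1 at $x_k$. Then $t_k\le4^{-k}\delta^2$. The probability that (8) ever fails is therefore at most $C\sum_k2^{-k}\delta=2C\delta$. Outside this event, (9) holds for all $k$, which proves (a). For $h=0$ and $p_t(w)=w$, the event (8) always holds.

*Counting evaluations.* Suppose that the tolerance is squared at least once at $x_i$. The last rejected tolerance is $\sqrt{t_i}$, and its rejection implies $|\rho(x_i)|\le2t_i^{1/4}$. Thus $t_i\ge c\,d_i^4$ for a constant $c\in(0,1]$. If no squaring takes place, $t_i$ equals $t_{i-1}/4$, or $\delta^2$ when $i=0$. The $d_i$ decrease and $d_i\le2^{-i}$, so induction gives

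$$t_i\ge4^{-i}\min\{\delta^2,c\,d_i^4\}\ge c\,\delta^2d_i^6 .$$

For all $i<k$ we therefore have $\log\log(1/t_i^3)=O(L)$. Each squaring increases $\log\log(1/t)$ by $\log2$, so there are $O(L)$ squarings altogether. Hence $O(k+L)$ proximal points are computed before $x_k$ is reached. Each costs $O(L^n)$ values by Proposition 5, which proves (b).

Finally, if $\omega(r)=O(r^\mu)$, then (9) gives $d_{i+1}\le Cd_i^{1+\nu}$ with $\nu=\min\{\mu,\gamma\}$. After shrinking $U$, this implies $k=O(\log\log(1/\varepsilon))$, and (c) follows from (b). □

For fixed $\delta$, part (c) says that the error after $K$ evaluations is at most $\exp(-\exp(cK^{1/(n+1)}))$ for some $c>0$ and all large $K$. If $Y$ is merely semismooth, the theorem gives superlinear convergence in the number of steps, together with the count in (b). In that case it does not assert superlinear convergence in the number of values of $h$.

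## 5 Examples

We first give two classes of fields that satisfy the hypotheses. We then show that the values of $h$ cannot be dispensed with.

### 5.1 Strongly monotone fields

Suppose that $X$ is admissible and that every $J\in\partial y(x^*)$ has positive definite symmetric part. Then $X$ is regular at $x^*$, whatever the structure of $h$.

Indeed, every $P\in\partial p(w^*)$ is symmetric with $0\preceq P\preceq I$. If $(I-P+PJ)\xi=0$, then $\xi=P\zeta$ for $\zeta=\xi-J\xi$. Hence

$$|\xi|^2-\langle J\xi,\xi\rangle=\langle\zeta,P\zeta\rangle\ge|P\zeta|^2=|\xi|^2,$$

which forces $\xi=0$. This sufficient condition is unaffected by the normalizations in Definition 1.

On $\mathbb R^n$, Theorem 7(c) thus applies to the local minimization of every tame, finite, strongly convex function, given a modulus of strong convexity and a local Lipschitz bound. It also applies to

$$X(x)=Y(x)+\partial\lambda_{\max}(B_0+x_1B_1+\dots+x_nB_n)$$

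with symmetric matrices $B_i$ and any smooth, strongly monotone $Y$. No condition on eigenvalue multiplicities, nondegeneracy or strict complementarity is needed.

### 5.2 Minimax centers

Let $M$ and its metric be real analytic, and take an analytic chart with $G(0)=I$. On a small closed cube about $0$, the function $\frac12\operatorname{dist}(x,q)^2$ is analytic in $(x,q)$, and its coordinate Hessian in $x$ is at least $\frac34I$. For a nonempty compact tame subset $S$ of this cube, put

$$f(x)=\max_{q\in S}\tfrac12\operatorname{dist}(x,q)^2 .$$

Functions of this type occur in the coordination problems of [5]. The function $h=f-|x|^2/4$ is tame, convex and Lipschitz on the cube.

Let $Z$ be a semismooth field such that $GZ$ has Lipschitz constant less than $1/2$. Then $Z+\partial f=Y+\partial h$ with $y=x/2+GZ$. By Section 5.1, Theorem 7 applies at every zero inside the cube, after recentering and normalizing the chart. The center may have a continuum of farthest points in $S$. The iteration needs only the largest distance, and never the points at which it is attained.

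### 5.3 A jump that the field does not locate

On $\mathbb R$, let $Y(x)=x$ and $h(x)=|x-z|$ with $z\in(-1,1)$. Then $X(x)=x+\operatorname{sign}(x-z)$ for $x\ne z$, and $z$ is a regular zero. Theorem 7(c) applies.

Consider instead a deterministic method that evaluates only $X$ and its derivative. Unless it queries $z$ itself, each query reveals only on which side $z$ lies. Apart from finitely many $z$, its output after $K$ queries therefore takes at most $2^K$ values. The set of $z$ for which the error is at most $4^{-K}$ has measure at most $2^{1-K}$.

By the Borel–Cantelli lemma, for almost every $z$ the error exceeds $4^{-K}$ for all large $K$. By Fubini's theorem, the same holds almost surely for a randomized method. So the information used by (1) does not permit superlinear convergence on this class of fields, while the values of the potential do.
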